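# Private Class Decoding without a Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagner (2025) learns the Gaussian kernel density of a class under shuffled differential privacy, and *decodes* the class by searching a public vocabulary for points of high density. We study how far decoding can be taken when no vocabulary is given and the search ranges over all of $\mathbb R^d$.

We first show that an accurate density function does not suffice. Under worst-case lattice assumptions, the output of that protocol cannot be decoded efficiently, even when all users hold the same point. Unconditionally, decoding to error $\alpha$ can take $\exp(d^{\Omega(1)})$ density queries, even when densities at every bandwidth are available to within $O(\alpha^2)$.

We then give a one-round shuffled protocol that avoids both obstacles. In high dimension it needs $\tilde O(\sqrt d/(\varepsilon\alpha))$ users, which we show is optimal up to logarithmic factors even with a trusted curator. Its decoding time is almost polynomial: $\mathrm{poly}(n,d)\cdot\alpha^{-O(\log\log(1/\alpha))}$.

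## 1 Introduction

In the *shuffled* model of differential privacy (DP), users randomize their own data and send the resulting messages through an anonymizing channel (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019). Wagner (2025) showed that one round of such communication suffices to learn the Gaussian kernel density estimate (KDE) of the users' points, with essentially the accuracy of central DP. Learning one density per class yields a classifier.

The same work introduced *private class decoding*. To find out what a class is about, the learner evaluates its private density on the embeddings of all dictionary words and reads off the best ones. This describes the class without exposing any of its examples.

Such a description is limited by the dictionary. The densest point of a class may represent a sentence or an image, and may be far from every listed word. A vocabulary that covers the embedding space has size exponential in the dimension. Non-private algorithms avoid this cost by starting their search from the data points, which a private learner does not have. Moreover, when data is collected in one shot, the learner cannot ask the users follow-up questions as its search progresses.

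In this work we study decoding over the whole space under these constraints.

**Our results.** Each of $n$ users holds a point in a ball of radius $\Delta$ in $\mathbb R^d$. The learner must output a point whose density is within $\alpha$ of the global maximum. We prove three lower bounds:

- Every DP algorithm needs $\Omega(\sqrt d/(\varepsilon\alpha))$ users (Theorem 3.2).
- Decoding the output of Wagner's protocol is as hard as worst-case lattice problems (Theorem 3.3).
- Releasing the density at many bandwidths does not repair this in a black-box way, even with $\Theta(1/\alpha^2)$ users (Theorem 3.4).

Our main result (Theorem 3.5) is a one-round protocol that meets the first bound in high dimension, up to logarithmic factors, and decodes in almost polynomial time. It makes no assumption on the data beyond its radius, on which it depends polylogarithmically. The users run Wagner's protocol on polylogarithmically many public random embeddings of their points. These embeddings are chosen before the search begins, and they allow the learner to repeatedly halve its squared distance to the maximizer.

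## 2 Background and Preliminaries

### 2.1 Shuffled DP and Bitsums

Two datasets are *neighboring* if they differ in one user's point. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in T]\le e^\varepsilon\Pr[M(X')\in T]+\delta$ for all neighboring $X,X'$ and all events $T$.

In a shuffled protocol, each user applies a *randomizer* to her point, and an *analyzer* receives all messages in random order. We require this entire sequence to be DP for every value of the public randomness.

A *bitsum* protocol estimates the sum of the users' bits. For $\varepsilon_0\le1$ and $\delta_0<1/2$, Ghazi et al. (2020, Theorem 1) give an $(\varepsilon_0,\delta_0)$-DP bitsum protocol whose error is a discrete Laplace variable of scale $O(1/\varepsilon_0)$. Each user sends $1+O(\log^2(1/\delta_0)/(\varepsilon_0^2n))$ bits in expectation.

### 2.2 Private Kernel Density Estimation

The Gaussian KDE of a multiset $X\subset\mathbb R^D$ of size $n$ is $KDE_X(y)=\frac1n\sum_{x\in X}e^{-\|x-y\|^2}$.

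By the *base protocol* we mean Algorithm 2 of Wagner (2025), which uses random Fourier features (Rahimi & Recht, 2007). For $i=1,\dots,I$, it publishes $\omega_i\sim N(0,2\mathbb I_D)$ and a uniform phase $\phi_i$. A user holding $x$ draws a bit with mean $(1+\cos(\omega_i^Tx+\phi_i))/2$, and the bitsum protocol estimates the sum of these bits by $\widetilde B_i$. The analyzer releases
$$\widetilde K(y)=\frac2I\sum_{i=1}^I\tilde a_i\cos(\omega_i^Ty+\phi_i),\qquad \tilde a_i=\frac{2\widetilde B_i}{n}-1 .$$
This is an unbiased estimate of $KDE_X(y)$. By Theorem 3.2 of that work, it is $(\varepsilon,\delta)$-DP for $\varepsilon,\delta\le1/2$ if $\varepsilon_0=\varepsilon/(4\sqrt{I\ln(2/\delta)})$ and $\delta_0=\delta/(2I)$.

### 2.3 Additional Related Work

Work on private KDE has concentrated on evaluating the density at a given point (Wagner et al., 2023; Backurs et al., 2024; Mahabadi et al., 2026). Bhattacharjee & Auddy (2026) estimate population modes by private gradient ascent, with statistical guarantees. Our goal is the global maximum for a worst-case dataset.

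Without privacy, Lee et al. (2021) and Luo et al. (2023) find a $(1-\eta)$-approximate maximizer in time $\mathrm{poly}(d)\cdot2^{\mathrm{poly}(\log n,1/\eta)}$, using direct access to the points. We take three ideas from Lee et al.: analyzing a random projection through Kirszbraun's theorem, undoing it with a mean shift step (Fukunaga & Hostetler, 1975), and optimizing with a polynomial system solver. Our first step isolates a cluster by hashing (Datar et al., 2004), as is done in private clustering (Nissim & Stemmer, 2018). The main new ingredient in our protocol is the contraction step, Lemma A.4.

Theorem 3.2 applies the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). Theorem 3.3 adapts the reduction of Song et al. (2021) for periodic neurons. Theorem 3.4 follows the moment matching approach to statistical query bounds (Diakonikolas et al., 2017), using the BCH sample spaces of Alon et al. (1986).

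## 3 Class Decoding with Shuffled DP

We consider a single class. With several classes, the protocol is run once for each.

**Definition 3.1** (decoding). Let $X$ consist of $n$ points in $\mathbb R^d$ of norm at most $\Delta$, where $\Delta\ge1$. A point $y$ is an *$\alpha$-decoding* of $X$ if $KDE_X(y)\ge\max_{y'\in\mathbb R^d}KDE_X(y')-\alpha$. An *$\alpha$-decoder* outputs one with probability at least $0.9$, for every such $X$.

Section 3.1 presents the lower bounds that guide our design, and Section 3.2 presents the protocol.

### 3.1 Obstacles to Decoding

The three theorems in this section are proved in Appendix B.

**User counts.** The number of users needed to evaluate a density does not depend on the dimension. For decoding it does.

**Theorem 3.2.** *There is a constant $C$ such that the following holds. Let $d\ge C$, $\alpha\le1/C$, $\varepsilon\le1$, $\delta\le\varepsilon/\sqrt d$ and $\Delta\ge2/\alpha$. Every $(\varepsilon,\delta)$-DP $\alpha$-decoder, even in the central model, needs $n=\Omega(\sqrt d/(\varepsilon\alpha))$.*

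**Decoding the base protocol.** With this many users, up to logarithmic factors, the base protocol with enough features is accurate on the whole ball (Lemma A.1). Exhaustive search therefore decodes it. Under lattice assumptions, no efficient search does.

**Theorem 3.3.** *Run the base protocol with $n,I,1/\varepsilon,\log(1/\delta)\le\mathrm{poly}(d)$, where all users hold the same uniformly random point of norm $2\sqrt{\pi d}$. Suppose that a polynomial time algorithm, given the public randomness and all shuffled messages, finds $y$ with $KDE_X(y)\ge1/\mathrm{poly}(d)$ with probability $0.9$. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

**Multiple bandwidths.** The instance above becomes easy if wider kernels are released too, since the learner can follow the peak as the bandwidth shrinks. In general this strategy fails. A *$\tau$-accurate bandwidth oracle* for $X$ takes any $y\in\mathbb R^d$ and $\beta>0$, and returns a number within $\tau$ of $\frac1n\sum_{x\in X}e^{-\beta\|x-y\|^2}$.

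**Theorem 3.4.** *Fix an integer $r\ge1$, and let $d+1$ be a sufficiently large power of two. Let $\alpha=\frac12(d+1)^{-r}$, $n=1/(4\alpha^2)$ and $\Delta=d^{3/2}$. An $\alpha$-decoder that accesses the data only through an arbitrary $(1/n)$-accurate bandwidth oracle needs at least $\frac12\exp(d^{1/(4r+2)})$ queries.*

For $\varepsilon\le1$, error $1/n$ is at least as good as the base protocol's guarantee at a single bandwidth. Thus even $1/(4\alpha^2)$ users do not suffice for a decoder that relies on that guarantee alone.

### 3.2 Shuffled DP Decoding from KDE Protocols

**Theorem 3.5.** *Let $\varepsilon,\delta,\alpha\in(0,1/2)$ and $\gamma\in(0,1)$. Algorithm 1 is a one-round $(\varepsilon,\delta)$-DP shuffled protocol. It is an $\alpha$-decoder provided that*
$$n\ \ge\ \frac{\sqrt d+\alpha^{-\gamma}}{\varepsilon\alpha}\cdot\mathrm{polylog}\Big(\frac{nd\Delta}{\alpha\delta}\Big).$$
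*In that case each user has expected running time and communication $\mathrm{poly}(n,d)$, and the analyzer has expected running time $\mathrm{poly}(n,d)\cdot\alpha^{-O(\log\log(1/\alpha)+1/\gamma)}$.*

For small $\alpha$, take $\gamma=1/(2\log\log(1/\alpha))$. The running time is then almost polynomial. The number of users matches Theorem 3.2 up to logarithmic factors whenever $d\ge\alpha^{-1/\log\log(1/\alpha)}$, which includes the regime $\alpha\ge1/\mathrm{poly}(d)$. For example, for constant $\varepsilon$ the instances of Theorem 3.4 are decoded in time $d^{O(\log\log d)}$.

In lower dimensions this choice is within $\alpha^{-o(1)}$ of the lower bound. Taking $\gamma=1/\log(1/\alpha)$ removes that factor, at the price of quasi-polynomial time.

The protocol is built from *views*. A view is a public map $A(x)=(\theta x,B(x))$ with $\theta>0$. Running the base protocol on $A(X)$ gives an estimate $\widetilde K_A$ of $K_A=KDE_{A(X)}$. For a query $\zeta=(\theta y,z)$, the analyzer can compute the *mean shift*
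$$\mathrm{MS}(\zeta)=y+\frac{\nabla_1\widetilde K_A(\zeta)}{2\theta\,\widetilde K_A(\zeta)},$$
where $\nabla_1$ is the gradient in the first block. This estimates the average of the data under the weights $e^{-\|A(x)-\zeta\|^2}$.

> **Algorithm 1: Shuffled DP class decoding** (parameters are set in Appendix A)
>
> **Global initialization.** Let $L\approx\ln(1/\alpha)$. Publish a hash $\pi:\mathbb R^d\to\{0,1\}^{6L}$ and a random projection $J$. For each of $O(\log L)$ stages, publish weights $a+b=1$, and $L$ Gaussian matrices $G$, each with a finite random grid $Z$.
>
> **Randomizer.** Split $(\varepsilon,\delta)$ equally among the following views, and run the base protocol on each, tagging messages by their view:
> 1. $(x/H,\ L\pi(x))$, for $O(\log 2\Delta)$ dyadic scales $H$;
> 2. $(\sqrt a\,Jx,\ \sqrt b\,GJx)$, for each stage and each of its matrices $G$;
> 3. $(x/L^3,\ Jx)$;
> 4. $x$ itself.
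>
> **Analyzer.** Step $i$ uses the views of type $i$.
> 1. *Localize.* For each hash value $h$, start at $y=0$ and set $y\leftarrow\mathrm{MS}(y/H,Lh)$ for each $H$ in decreasing order. Call the result $y_1$.
> 2. *Contract.* For each $y_1$, start with the list $\{Jy_1\}$. In each stage, replace each list element $y$ by the points $\mathrm{MS}(\sqrt a\,y,\ \sqrt b\,Gy+z/\sqrt b)$, over all $G$ and $z\in Z$.
> 3. *Lift.* For each final list element $y$, compute $y_2=\mathrm{MS}(y_1/L^3,y)$.
> 4. *Polish.* Optimize locally around each $y_2$. Among the results of norm at most $\Delta+1$, return the one with the largest estimated density.

The key step is contraction. Weighted by the kernel around a global maximizer, the data is subgaussian, so perturbing the weights slightly in relative entropy barely moves their mean. The analyzer guesses a projection of its current error, and this determines the correct weights up to a small random perturbation.

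The difficulty specific to privacy is that the resulting query may have density far below the noise level. The balance between $a$ and $b$ keeps that density above roughly $\alpha^{1+\gamma}$. Contraction takes place in polylogarithmic dimension, so the loss $\alpha^{-\gamma}$ adds to $\sqrt d$ instead of multiplying it. The full proof is in Appendix A.

## 4 Conclusion

A private density can be accurate everywhere and still be infeasible to decode. Collecting a few additional densities makes decoding feasible in one round, with essentially as few users as a trusted curator needs.

Our hard instances have radius much larger than the bandwidth, so they do not cover the unit-norm, unit-bandwidth experiments of Wagner (2025). We have not optimized constants or communication, and a practical version of the decoder is left for future work.

## A Proof of Theorem 3.5

We bound the error of the views, record the properties of near-maximizers, and then follow one good candidate through the four steps of the analyzer. Running times count real arithmetic operations, with elementary functions and eigendecompositions treated as polynomial time primitives.

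Let $\kappa>0$ be a small absolute constant, fixed in Section A.6. After decreasing $\alpha$ by a constant factor, we may assume $\alpha=e^{-L}$, where $L$ is an integer that is large in terms of $\kappa$. The notation $o(1)$ refers to $L\to\infty$. Set
$$\lambda=\max\{\ln L,\ \gamma L/14\}\le L,\qquad \tau=\alpha/L^4,\qquad \tau'=\alpha e^{-14\lambda}.$$

Let $P$ be the uniform distribution on $X$, let $K=KDE_X$, let $y^*$ be a maximizer of $K$, and let $\mu=K(y^*)$. We assume $\mu>\alpha$, since otherwise every point is an $\alpha$-decoding.

### A.1 Accuracy of the Views

**Lemma A.1.** *Fix a dataset $Y\subset\mathbb R^D$ of size $n$, a ball of radius $R\ge2$, and $\eta\in(0,1/2)$. Run the base protocol with privacy $(\varepsilon',\delta')$ and $I=\lceil(CnD\ln R/\eta)^8\rceil$, for a large constant $C$. With probability $1-\eta$, the value, gradient and Hessian of $\widetilde K-KDE_Y$ have norm*
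$$O\Big(\frac{\sqrt{D\log(1/\delta')\log(nDR/\eta)}}{\varepsilon'n}\Big)$$
*throughout the ball. The Hessian is measured in operator norm.*

*Proof.* Let $\sigma=1+1/(\varepsilon_0n)$. We have $|\tilde a_i|\le1+2|\nu_i|/n$, where the bitsum error $\nu_i$ is independent of $\omega_i$. For a point $y$, a unit vector $u$ and $j\in\{0,1,2\}$, let
$$V_i=2\tilde a_i\,\partial_u^j\cos(\omega_i^Ty+\phi_i).$$
These variables are i.i.d., with mean $\partial_u^jKDE_Y(y)$ and second moment $O(\sigma^2)$.

Replace $V_i$ by zero unless $|\tilde a_i|\le\sigma I^{1/8}$ and $\|\omega_i\|^2\le I^{1/8}$. Each index is affected with probability $\exp(-\Omega(I^{1/8}))\le I^{-2}$. So with probability $1-1/I$ no index is affected, and by Cauchy–Schwarz the mean changes by $O(\sigma/I)$.

The truncated variables are bounded by $2\sigma I^{1/4}$ and are $O(\sigma\sqrt I)$-Lipschitz in $(y,u)$. Take a $(1/I)$-net of pairs $(y,u)$, of size at most $e^\Lambda$, where $\Lambda=\Theta(D\log(IR))=O(\sqrt I)$. By Bernstein's inequality, with probability $1-1/I$ all averages on the net deviate from their means by
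$$O\big(\sigma\sqrt{\Lambda/I}+\sigma I^{1/4}\Lambda/I\big)=O\big(\sigma\sqrt{\Lambda/I}\big).$$
The Lipschitz bound extends this to all pairs. Finally, $\sigma/\sqrt I=O(\sqrt{\log(1/\delta')}/(\varepsilon'n))$. ∎

There are $M=O(L\log L+\log\Delta)$ views. Apply the lemma to each, with $(\varepsilon',\delta')=(\varepsilon/M,\delta/M)$, with $\eta=1/(100M)$, and with the ball of radius $L+2\Delta+1$ around the image of $y^*$.

Views of type 2 will have dimension $\mathrm{poly}(L,\log n)$, and the others will have dimension at most $d+\mathrm{poly}(L,\log n)$. Also $e^{14\lambda}\le L^{14}\alpha^{-\gamma}$. By the assumption on $n$, with probability $0.99$ all views of type 2 are accurate to within $\tau'$, and all other views to within $\tau$. We use this event below and account for it in the final union bound.

For a view $A$ and a query $\zeta=(\theta y,z)$, let $W(x)=e^{-\|A(x)-\zeta\|^2}$, and let $q$ be the distribution proportional to $PW$. Then $\nabla_1K_A(\zeta)=2\theta K_A(\zeta)(\mathbb E_qx-y)$. If the view has error $t\le K_A(\zeta)/2$ at $\zeta$, it follows that
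$$\|\mathrm{MS}(\zeta)-\mathbb E_qx\|\le\frac{t}{K_A(\zeta)}\Big(\frac1\theta+2\|\mathbb E_qx-y\|\Big).\tag{1}$$
For views of type 2, this is applied to the projected data $JX$. Queries with $\widetilde K_A(\zeta)\le0$ are discarded.

### A.2 Near-Maximizers

**Lemma A.2.** *Let $P'$ be the uniform distribution on a dataset with KDE $K'$, and suppose $K'(y^\circ)\ge e^{-\kappa'}\max K'$. Write $w=x-y^\circ$, and let $p\propto P'e^{-\|w\|^2}$. Then:*

1. *$\mathbb E_pe^{\|w\|^2}=1/K'(y^\circ)$.*
2. *Every distribution $q$ on the data satisfies $\|\mathbb E_qw\|^2\le\mathrm{KL}(q\|p)+\kappa'$.*
3. *For any distribution $p_0$ and function $\xi$, the distribution $q\propto p_0e^\xi$ satisfies $\mathrm{KL}(q\|p_0)\le\ln\mathbb E_{p_0}e^{2\xi}-2\mathbb E_{p_0}\xi$.*

*Proof.* Part 1 is immediate from the definition of $p$.

For part 2, every $v$ satisfies $\mathbb E_pe^{2v^Tw}=e^{\|v\|^2}K'(y^\circ+v)/K'(y^\circ)\le e^{\|v\|^2+\kappa'}$. The Donsker–Varadhan inequality gives $\mathrm{KL}(q\|p)\ge2v^T\mathbb E_qw-\|v\|^2-\kappa'$. Take $v=\mathbb E_qw$.

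For part 3, Jensen's inequality gives $\mathrm{KL}(q\|p_0)\le\ln\mathbb E_q[q/p_0]=\ln\mathbb E_{p_0}e^{2\xi}-2\ln\mathbb E_{p_0}e^\xi$, and also $\ln\mathbb E_{p_0}e^\xi\ge\mathbb E_{p_0}\xi$. ∎

For the original data, let $p^*\propto Pe^{-\|x-y^*\|^2}$. Since $\nabla K(y^*)=0$, and by part 1,
$$\mathbb E_{p^*}x=y^*,\qquad\mathbb E_{p^*}\|x-y^*\|^2\le L.\tag{2}$$
In particular $\|y^*\|\le\Delta$.

### A.3 Localization

Let $\rho=L^2$. The $6L$ bits of the hash are $\pi_i(x)=\lfloor g_i^Tx/\rho+u_i\rfloor\bmod2$, with independent $g_i\sim N(0,\mathbb I_d)$ and uniform $u_i\in[0,1]$. The scales are $H=8\rho,16\rho,\dots$, up to the first one that is at least $2\Delta$.

**Claim A.3.** *With probability $1-o(1)$ over $\pi$, if the views are accurate, the hash value $h=\pi(y^*)$ yields $\|y_1-y^*\|\le2L^2$.*

*Proof.* Given $t=g_i^T(x-y^*)/\rho$, bit $i$ separates $x$ from $y^*$ with probability $\mathrm{dist}(t,2\mathbb Z)$. This lies between $(1-\cos\pi t)/\pi$ and $|t|$. Hence a point within $\sqrt{2L}$ of $y^*$ leaves the bucket of $y^*$ with probability $O(L^{-1/2})$. A point farther than $\rho$ is separated by each bit with probability at least $(1-e^{-\pi^2/2})/\pi>0.3$, so it enters the bucket with probability at most $0.7^{6L}\le e^{-2L}$.

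The points within $\sqrt{2L}$ of $y^*$ have mass at least $\mu-e^{-2L}\ge\alpha/2$. By Markov's inequality, with probability $1-o(1)$ the bucket has mass at least $\alpha/4$ within distance $\rho$ of $y^*$, and mass at most $e^{-3L/2}$ beyond it.

Suppose $\|y-y^*\|\le H/2$ before the step at scale $H$, as holds initially. Bucket points within $\rho$ of $y^*$ have $W\ge1/e$, so $K_A(\zeta)\ge\alpha/11$. Every $x$ satisfies $e^{-\|x-y\|^2/H^2}\|x-y^*\|\le H$. So all other points, inside or outside the bucket, contribute at most $(e^{-3L/2}+e^{-L^2})H$ to $\mathbb E_P[W\|x-y^*\|]$.

Thus $\|\mathbb E_qx-y^*\|\le\rho+o(H)$, and the error in (1) is $o(H)$. Since $\rho\le H/8$, the new point is within $H/4$ of $y^*$. The claim follows by induction down to $H=8\rho$. ∎

From here on, $y_1$ denotes this point.

### A.4 Contraction

Let $J$ be a suitably scaled Gaussian matrix with $O(L^2\log(2n)/\kappa^2)$ rows. It is independent of $y_1$. By the Johnson–Lindenstrauss lemma, with probability $0.99$ every difference $u$ of two points in $X\cup\{y^*,y_1\}$ satisfies
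$$\|u\|^2\le\|Ju\|^2\le(1+\kappa/L)\|u\|^2.\tag{3}$$

Let $P'$ be uniform on $JX$, let $K'=KDE_{JX}$, and let $y^\circ=Jy^*$. By Kirszbraun's theorem, the map $Jx\mapsto x$ extends from $JX$ to a 1-Lipschitz map $\psi$ on the whole space, so $K'(y)\le K(\psi(y))$ for all $y$. Together with (2), (3) and Jensen's inequality, this gives
$$\max K'\le\mu,\qquad K'(y^\circ)\ge\mu e^{-\kappa}\ge e^{-L-1},\qquad\|Jy_1-y^\circ\|^2\le8L^4.\tag{4}$$

A stage reduces a bound $s$ on the squared distance to $y^\circ$ to a bound $s'$. We require $16\kappa\le s'\le s\le8L^4$ and $s'\le\lambda^2$. For a large constant $C_0$, the stage uses
$$a=\frac{\lambda}{s+\lambda},\qquad b=\frac{s}{s+\lambda},\qquad m=\Big\lceil C_0\Big(L+\frac{b^2L^2+b\lambda L}{s'}\Big)\Big\rceil .$$
Note that $as=b\lambda$.

The matrix $G$ has $m$ rows and independent $N(0,1/m)$ entries. The grid $Z$ consists of the points of norm at most $3\sqrt s$ in a uniformly shifted copy of $\sqrt{as/m}\,\mathbb Z^m$. Their cells lie in the ball of radius $4\sqrt s$, so comparing volumes gives $|Z|\le(300/a)^{m/2}$.

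In the next lemma, $x$ ranges over the projected points and $A(x)=(\sqrt a\,x,\sqrt b\,Gx)$.

**Lemma A.4.** *Fix $y$ with $\|y-y^\circ\|^2\le s$. With probability at least $1/2$ over $(G,Z)$, there is $z\in Z$ for which the query $\zeta=(\sqrt a\,y,\sqrt b\,Gy+z/\sqrt b)$ satisfies*
$$\|\zeta-A(y^\circ)\|^2\le10\lambda,\qquad K_A(\zeta)\ge e^{-L-11\lambda-2},\qquad\|\mathbb E_qx-y^\circ\|\le\sqrt{s'}/2 .$$

*Proof.* Let $v=y^\circ-y$ and $w=x-y^\circ$. Let $z$ be the point of the shifted lattice nearest to $Gv$, and let $r=z-Gv$. Because the shift is uniform, $r$ is independent of $G$, and $\|r\|^2\le as$. We condition on $r$.

**The weights.** Let $c=\zeta-A(y^\circ)=(-\sqrt a\,v,\ (aGv+r)/\sqrt b)$. With probability $1-o(1)$ we have $\|Gv\|\le2\sqrt s$. In that case $z\in Z$ and $\|c\|^2\le as+9as/b\le10\lambda$.

Expanding $W(x)=e^{-\|A(w)-c\|^2}$ gives
$$W(x)=e^{-\|c\|^2}e^{-\|w\|^2}e^{\xi(w)},\qquad\xi(w)=\big(\langle Gw,Gh\rangle-\langle w,h\rangle\big)+2\langle r,Gw\rangle,$$
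where $h=2av-bw$.

**Near points.** Call a point *near* if $\|w\|^2\le100L$, and *far* otherwise. Let $p$ be as in Lemma A.2, and let $p_0,q_0$ be $p,q$ conditioned on being near. Then $q_0\propto p_0e^\xi$, and $p(\text{near})=1-o(1)$ by Lemma A.2(1).

A near point has $\|h\|^2\le8b\lambda+200b^2L$. For large $C_0$ this implies
$$16\|w\|\|h\|\le m,\qquad\frac{\|w\|^2(\|h\|^2+\|r\|^2)}{m}\le\sigma^2:=\frac{s'}{2560}.$$

The first term of $\xi(w)$ is distributed as $\frac1m\sum_{i\le m}\big[\theta_+(g_i^2-1)+\theta_-(g_i'^2-1)\big]$, where the $g_i,g_i'$ are independent standard Gaussians and $\theta_\pm=(\langle w,h\rangle\pm\|w\|\|h\|)/2$. Recall that $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. So the moment generating function of this term at $4$ is at most $\exp(32\|w\|^2\|h\|^2/m)$.

The second term is a centered Gaussian of variance $4\|r\|^2\|w\|^2/m$, uncorrelated with the first. Using Cauchy–Schwarz for the last bound, we get
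$$\mathbb E_G\xi=0,\qquad\mathbb E_G\xi^2\le4\sigma^2,\qquad\mathbb E_Ge^{2\xi}\le e^{16\sigma^2}.$$

By Lemma A.2(3) and concavity of the logarithm, $\mathbb E_G\mathrm{KL}(q_0\|p_0)\le16\sigma^2$. By Markov's inequality, with probability at least $0.8$ both
$$\mathrm{KL}(q_0\|p_0)\le160\sigma^2=s'/16\qquad\text{and}\qquad|\mathbb E_{p_0}\xi|\le\sqrt{40}\,\sigma\le\lambda .$$
The first bound and Lemma A.2(2) give
$$\|\mathbb E_{q_0}w\|^2\le s'/16+\ln(1/p(\text{near}))+\kappa\le s'/6.$$
The second bound and Jensen's inequality give
$$\mathbb E_{P'}[W1_{\rm near}]=K'(y^\circ)\,e^{-\|c\|^2}\,p(\text{near})\,\mathbb E_{p_0}e^\xi\ \ge\ e^{-L-11\lambda-2}\ \ge\ e^{-13L}.$$
This proves the lower bound on $K_A(\zeta)$.

**Far points.** By convexity, and since $m\ge100L$,
$$\mathbb E_Ge^{-\|A(w)\|^2/2}\le ae^{-\|w\|^2/2}+b\Big(1+\frac{\|w\|^2}{m}\Big)^{-m/2}\le\Big(1+\frac{\|w\|^2}{100L}\Big)^{-50L}.$$
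For a far point, $\|w\|$ times the right side is at most $20\sqrt L\,2^{-50L}\le e^{-34L}$. So with probability $1-e^{-L}$,
$$\mathbb E_{P'}\big[\|w\|e^{-\|A(w)\|^2/2}1_{\rm far}\big]\le e^{-33L}.$$
Since $W\le e^{\|c\|^2}e^{-\|A(w)\|^2/2}$, we get $\mathbb E_{P'}[W\|w\|1_{\rm far}]\le e^{-23L}$.

All these events hold together with probability $0.8-o(1)$. They imply $\|\mathbb E_qw\|\le\sqrt{s'/6}+e^{-10L}\le\sqrt{s'}/2$. ∎

The query in Lemma A.4 lies in the ball where its view is accurate. Both $1/\sqrt a$ and $\|\mathbb E_qx-y\|$ are $O(L^2)$. Hence the error in (1) is $O(\tau'e^{L+11\lambda}L^2)=O(1/L)$, and $\|\mathrm{MS}(\zeta)-y^\circ\|^2\le s'$.

**The schedule.** The first stage goes from $8L^4$ to the number of the form $16\kappa2^j$ in $(\frac12\lambda\ln L,\lambda\ln L]$. This is at most $\lambda^2$, as required. Each later stage halves $s$, until $s=16\kappa$. There are $O(\log L)$ stages.

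The good point entering a stage is independent of that stage's $L$ pairs $(G,Z)$. So the stage fails with probability at most $2^{-L}$. If no stage fails, the final list contains a point $y$ with $\|y-Jy^*\|^2\le16\kappa$.

**The list size.** A stage increases the logarithm of the list size by at most $\ln L+\frac m2\ln(300(1+s/\lambda))$. In the first stage $m=O(L+L^2/(\lambda\ln L))$, so the increase is $O(L\log L+L^2/\lambda)$.

In a later stage, write $t=s/\lambda\le\ln L$. Then
$$m=O\Big(L+\frac{L^2}{\lambda}\cdot\frac{t}{(1+t)^2}\Big).$$
The values of $t$ form a geometric sequence, so
$$\sum_t\ln(300(1+t))=O(\log L),\qquad\sum_t\frac{t\ln(300(1+t))}{(1+t)^2}=O(1).$$
Including the $2^{6L}$ hash values, the total number of candidates is $\exp(O(L\log L+L/\gamma))$.

### A.5 Lifting

**Claim A.5.** *If $\|y-Jy^*\|^2\le16\kappa$, then $y_2=\mathrm{MS}(y_1/L^3,y)$ satisfies $\|y_2-y^*\|\le9\sqrt\kappa$.*

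*Proof.* Let $v=Jy^*-y$ and $w=x-y^*$. The query is within distance $1$ of the image of $y^*$. Its weights give $q\propto p^*e^\xi$, where
$$\xi=\|w\|^2-\|Jw+v\|^2-\|x-y_1\|^2/L^6 .$$
By (2) and (3), $\mathbb E_{p^*}\xi\ge-\kappa-\|v\|^2-(L+4L^4)/L^6\ge-18\kappa$. By (3) and (4),
$$\mathbb E_{p^*}e^{2\xi}\le\frac1\mu\,\mathbb E_Pe^{\|Jw\|^2-2\|Jw+v\|^2}=\frac{e^{2\|v\|^2}}{\mu}K'(Jy^*-2v)\le e^{32\kappa}.$$
Lemma A.2 with $\kappa'=0$ now gives $\|\mathbb E_qx-y^*\|^2\le68\kappa$. Also $K_A(\zeta)=\mu\,\mathbb E_{p^*}e^\xi\ge\mu/2$, so the error in (1) is $O(\tau L^3/\alpha)=o(1)$. ∎

### A.6 Polishing

Let $\varrho=9\sqrt\kappa$, and let $\widetilde K$ be the estimate from the view of type 4.

**Claim A.6.** *If $\|y_2-y^*\|\le\varrho$, then in time $\mathrm{poly}(n,d)\,L^{O(L)}$ one can compute from $\widetilde K$ a point within distance $1$ of $y^*$ whose density is $\mu-O(\tau)$.*

*Proof.* We show that $K$ is strongly concave outside $O(L)$ directions, maximize over the concave directions, and approximate what remains by a polynomial.

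**The directions.** The function $K$ extends holomorphically to $\mathbb C^d$, where $|K(y)|\le\mu e^{\|\mathrm{Im}\,y\|^2}$. By Cauchy's estimates, its derivatives of order at most three have norm $O(\mu)$ as multilinear forms whenever $\|\mathrm{Im}\,y\|\le1$. The constant does not depend on $d$.

We have $\nabla^2K(y^*)=\mu(4\Sigma-2\mathbb I)\preceq0$, where $\Sigma$ is the covariance of $p^*$. By (2), $\mathrm{tr}\,\Sigma\le L$.

Let $\tilde\mu=\widetilde K(y_2)$ and $\widetilde H=\nabla^2\widetilde K(y_2)/\tilde\mu$. Choose $\kappa$ small enough that $\varrho\le1/20$ and that, for large $L$, the matrix $\widetilde H$ is within $0.1$ in operator norm of:

- $4\Sigma-2\mathbb I$;
- $\nabla^2K(y)/\tilde\mu$, for every complex $y$ with $\|y-y_2\|\le12\varrho$.

Let $U$ be the span of the eigenvectors of $\widetilde H$ with eigenvalues above $-3/2$. Unit vectors $u\in U$ have $u^T\Sigma u\ge0.1$, so $\dim U\le10L$. On $U^\perp$, the spectrum of $\widetilde H$ lies in $[-2.1,-1.5]$.

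**Eliminating $U^\perp$.** Let $\Pi$ be the projection onto $U^\perp$. For $u,v$ in the complexifications of $U,U^\perp$, with $\|u\|\le2\varrho$ and $\|v\|\le10\varrho$, define
$$T_u(v)=v+\frac{\Pi\nabla K(y_2+u+v)}{2\tilde\mu}.$$
The bounds above show that $T_u$ is $\frac12$-Lipschitz. Since $\nabla K(y^*)=0$, they also give $\|T_u(0)\|\le4\varrho$. So $T_u$ maps into the ball of radius $9\varrho$ and has a unique fixed point $v(u)$. This is a uniform limit of iterates, hence it is holomorphic in $u$ and real for real $u$.

Let $g(u)=K(y_2+u+v(u))$, and let $B$ be the real ball of radius $\varrho$ in $U$. At the projection of $y^*-y_2$ onto $U$, uniqueness of the fixed point gives $g=\mu$. Since $|g|\le2\mu$ on the complex ball of radius $2\varrho$, its Taylor polynomial $g_k$ of degree $k=2L$ satisfies $|g-g_k|\le2\cdot4^{-L}\le\tau$ on $B$.

For $u\in B$, iterate $T_u$ from zero $2L$ times, with $\widetilde K$ in place of $K$. Each step errs by at most $\tau/\mu\le\varrho$. So the iterates stay in the domain and end at a point $\tilde v$ within $2\tau/\mu+4^{-L}$ of $v(u)$. Let $y(u)=y_2+u+\tilde v$. Both $K(y(u))$ and $\widetilde K(y(u))$ equal $g(u)\pm O(\tau)$.

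**Optimizing over $U$.** Take a net in $B$ of mesh $\varrho/(2k^2)$ and size $L^{O(L)}$. By linear programming, with inputs rounded to $\mathrm{poly}(L)$ bits, find a polynomial $Q$ of degree at most $k$ within $O(\tau)$ of the values $\widetilde K(y(u))$ on the net. One exists, namely $g_k$.

Kellogg (1928) showed that a polynomial $R$ of degree at most $k$ satisfies $\|\nabla R\|\le k^2\varrho^{-1}\max_B|R|$ on $B$. Hence $\max_B|R|$ is at most twice the maximum of $|R|$ on the net. Taking $R=Q-g_k$ gives $|Q-g|=O(\tau)$ on $B$.

A constant number of polynomial inequalities of degree $k$ in $t$ variables can be decided and solved with $k^{O(t)}$ operations (Renegar, 1992; see Lemma 5 in the arXiv version of Lee et al.). Binary search therefore finds $\hat u\in B$ with $Q(\hat u)\ge\max_BQ-\tau$ in time $L^{O(L)}$. The point $y(\hat u)$ has the required properties. ∎

### A.7 Finishing the Proof

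**Privacy.** The views are chosen independently of the data, and each run of the base protocol is $(\varepsilon/M,\delta/M)$-DP. By basic composition, the tagged messages are $(\varepsilon,\delta)$-DP. All of them are sent in one round.

**Accuracy.** The events in Sections A.1, A.3 and A.4 fail with total probability $0.02+o(1)$. Otherwise, Claims A.5 and A.6 yield a candidate of norm at most $\Delta+1$ and density $\mu-O(\tau)$. The estimate $\widetilde K$ is $\tau$-accurate at all points of norm at most $\Delta+1$. So the output has density $\mu-O(\tau)\ge\mu-\alpha$.

**Efficiency.** The assumption on $n$ bounds $1/\varepsilon$, $L$, $\log\Delta$ and $\log(1/\delta)$ by $\mathrm{poly}(n)$. Each view therefore costs $\mathrm{poly}(n,d)$ to collect and to evaluate. The analyzer polishes $\exp(O(L\log L+L/\gamma))$ candidates. It abandons any candidate on which the procedure of Claim A.6 is undefined or exceeds its time bound, and returns the origin if none remains. ∎

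## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.2

**The instance.** Let $C_1=10^5$ and $k=\min\{n,C_1\lceil\alpha n\rceil\}$. Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw $\sigma_1,\dots,\sigma_k\in\{\pm1\}^d$ with independent entries and $\mathbb E\sigma_i=p$. User $i\le k$ holds $x_i=\sigma_i/(10\sqrt d)$. Let $K_0$ be the KDE of these $k$ points, and let $\bar x,\bar\sigma$ be the averages.

Any remaining users are spread evenly over the points $je_1$, for $1\le j\le\lceil1/\alpha\rceil$. Since $\sum_{j\in\mathbb Z}e^{-(t-j)^2}<2$ for all $t$, they add at most $2k/(C_1n)$ to the density anywhere. Hence an $\alpha$-decoding $y$ satisfies $K_0(y)\ge K_0(\bar x)-3/C_1$.

**A decoding correlates with the sample.** Jensen's inequality and Hoeffding's lemma give, respectively,
$$\ln K_0(\bar x)\ge-0.01+\|\bar x\|^2,\qquad\ln K_0(y)\le-0.01+2\bar x^Ty-0.98\|y\|^2 .$$

The squares $\bar\sigma_j^2$ are independent and have mean at least $1/3$. So for large $d$, with probability $0.99$ we have $\|\bar\sigma\|\ge\sqrt d/2$, that is, $\|\bar x\|\ge1/20$. In that case an $\alpha$-decoding satisfies
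$$2\bar x^Ty\ge\|\bar x\|^2+0.98\|y\|^2-4/C_1\ge0.98(\|\bar x\|^2+\|y\|^2).$$

Let $f=y/\|y\|$ for the decoder's output $y$, with $f=0$ if $y=0$. Then $f^T\bar\sigma\ge0.49\sqrt d$ with probability at least $0.89$. Hence $\mathbb E[f^T\bar\sigma]\ge0.3\sqrt d$.

Let $V_i=f^T(\sigma_i-p)$ and $T=\sum_{i\le k}\mathbb EV_i$. Differentiating the likelihood gives
$$\mathbb E\Big[f_j\sum_i(\sigma_{ij}-p_j)\ \Big|\ p\Big]=(1-p_j^2)\,\partial_{p_j}\mathbb E[f_j\mid p].$$
Integrating by parts yields $T=2\mathbb E[f^Tp]$. Therefore $\mathbb E[f^T\bar\sigma]=T/k+T/2$, and $T\ge0.2\sqrt d$.

**Privacy bounds the correlation.** Let $f'$ be obtained after resampling user $i$, and let $V_i'=f'^T(\sigma_i-p)$. It has mean zero and variance at most $1$, so its positive and negative parts have the same mean, at most $1/2$. Both $V_i$ and $V_i'$ are bounded by $2\sqrt d$ in absolute value. Applying DP to the positive and negative parts gives
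$$\mathbb EV_i\le\tfrac12(e^\varepsilon-e^{-\varepsilon})+4\delta\sqrt d\le6\varepsilon .$$
Thus $C_1\lceil\alpha n\rceil\ge k\ge\sqrt d/(30\varepsilon)$. For large $d$ this implies $n=\Omega(\sqrt d/(\varepsilon\alpha))$. ∎

### B.2 Proof of Theorem 3.3

We use the hardness of continuous LWE (Bruna et al., 2021). Let $w$ be a secret uniformly random unit vector, and let $\beta\in(0,1)$ be inverse polynomial in $d$. A sample is a pair $(g,z)$ with
$$g\sim N(0,\mathbb I_d/2\pi),\qquad z=2\sqrt d\,g^Tw+\nu\bmod1,\qquad\nu\sim N(0,\beta^2/2\pi).$$
Their theorem states that a polynomial time algorithm distinguishing such samples from samples with independent uniform $z$ yields quantum polynomial time algorithms for GapSVP and SIVP within $\tilde O(d/\beta)$.

Let $x=2\sqrt{\pi d}\,w$ and $\omega=2\sqrt\pi\,g$. Then $\omega\sim N(0,2\mathbb I_d)$ and $2\pi z=\omega^Tx+2\pi\nu$ modulo $2\pi$.

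Given $I$ samples, simulate the base protocol with $2\pi z_i$ in place of $\omega_i^Tx$. By coupling the users' $nI$ bits, the simulation is within total variation distance $O(nI\beta)$ of a true execution. Choose $\beta$ so that this is at most $0.1$. With probability $0.8$, the assumed algorithm then returns $y$ with $e^{-\|x-y\|^2}\ge1/\mathrm{poly}(d)$.

On a fresh sample, $\cos(2\pi z-\omega^Ty)$ has mean $e^{-\pi\beta^2}e^{-\|x-y\|^2}$. If $z$ is uniform, its mean is zero for every $y$. Averaging over polynomially many fresh samples distinguishes the two cases. ∎

### B.3 Proof of Theorem 3.4

Let $m=(d+1)^r$, so that $n=m^2$ and $\alpha=1/(2m)$. For $S\subseteq[d]$, write $\chi_S(\sigma)=\prod_{j\in S}\sigma_j$. Asymptotic notation here refers to $d\to\infty$ with $r$ fixed.

**The instance.** The binary BCH code of length $d$ and designed distance $2r+1$ has a parity check matrix with $\log_2m$ rows. List all $m$ linear combinations of the rows as vectors in $\{\pm1\}^d$. The list includes the all-ones vector. The average of $\chi_S$ over the list is $1$ if $S$ is a codeword, and $0$ otherwise.

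Let $Y$ be the multiset union of $m$ copies of this list, each with independently and uniformly permuted coordinates. Let $\widehat Y(S)$ be the average of $\chi_S$ over $Y$. Then $\widehat Y(S)=0$ for $1\le|S|\le2r$.

Two distinct codewords of weight $j$ cannot share $j-r$ positions. So the fraction of sets of size $j$ that are codewords is at most $1/\binom{d-j+r}{r}$, which is $O(1/m)$ for $2r<j\le d/2$. For $S$ of such a size, $m\widehat Y(S)$ is binomial with mean $O(1)$. It exceeds $2j\ln d$ with probability $O(d^{-2j})$. By a union bound, we can fix the permutations so that
$$0\le\widehat Y(S)\le2^{|S|}\ln d/m\qquad\text{for all nonempty }S.\tag{5}$$
For $|S|>d/2$, this bound holds trivially.

Draw $\theta\in\{\pm1\}^d$ uniformly. The dataset is $X=\{d\cdot(\theta\circ\sigma):\sigma\in Y\}$, where $\circ$ is the coordinatewise product.

**A fixed query reveals nothing.** After rescaling, a query asks for the average of $k(\sigma)=e^{-\beta\|\sigma-y\|^2}$ over $\theta\circ Y$. Let $\bar k$ be its average over the whole cube, and let $f(\theta)$ be the difference between the two averages. We show that
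$$\Pr_\theta\big[|f(\theta)|>1/n\big]\le e^{-\ell},\qquad\text{where }\ell=d^{1/(4r+2)}.\tag{6}$$

*Case 1: $\beta(d+\|y\|^2)>\ln^2d$.* Except with probability $e^{-d/8}$, a uniform vertex $\sigma$ has $\sigma^Ty\le\frac12\sqrt d\,\|y\|$. It then has $\|\sigma-y\|^2\ge(d+\|y\|^2)/2$, so $k(\sigma)\le e^{-(\ln^2d)/2}$. Each point of $\theta\circ Y$ is a uniform vertex. So both averages lie in $[0,1/n]$, except with probability $ne^{-d/8}\le e^{-\ell}$.

*Case 2: $\beta(d+\|y\|^2)\le\ln^2d$.* Write $k(\sigma)=\bar k\prod_j(1+t_j\sigma_j)$, where $t_j=\tanh(2\beta y_j)$. Then $\sum_jt_j^2\le4\beta^2\|y\|^2\le(\ln^4d)/d$, and
$$f(\theta)=\bar k\sum_{|S|>2r}\widehat Y(S)\,\chi_S(\theta)\prod_{j\in S}t_j .$$
Hypercontractivity states that $\|f\|_\ell^2\le\sum_S(\ell-1)^{|S|}\hat f(S)^2$ for $\ell\ge2$ (O'Donnell, 2014). With (5) and $\bar k\le1$, it gives
$$\|f\|_\ell^2\le\frac{\ln^2d}{m^2}\sum_{j>2r}\Big(\frac{4\ell\ln^4d}{d}\Big)^j\le\frac{\mathrm{polylog}(d)}{m^2\,d^{2r+1/2}}=o(n^{-2}).$$
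Markov's inequality for the $\ell$th moment proves (6).

**Finishing the proof.** The oracle returns $\bar k$ whenever this is within $1/n$ of the true value, and returns the true value otherwise.

Fix the decoder's randomness, and consider its run when every answer is $\bar k$. Its $T$ queries and its output $y$ in that run do not depend on $\theta$. By (6), the actual run differs from it with probability at most $Te^{-\ell}$.

The point $d\cdot\theta$ occurs at least $m$ times in $X$, so $\max KDE_X\ge1/m=2\alpha$. An $\alpha$-decoding must therefore lie within $\sqrt{\ln(2m)}<d$ of a data point. At most one vertex of $\{\pm d\}^d$ is this close to $y$, and it belongs to $X$ with probability at most $n2^{-d}$.

Hence $0.9\le Te^{-\ell}+n2^{-d}$, which gives $T\ge e^\ell/2$. ∎
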